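# Dimension-Free Guarantees for Identifying Low-Distortion Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far two representations of the same data can be from rigid motions of each other when both nearly preserve distances. Known near-identifiability bounds have constants that depend on the latent dimension. We show that, in mean square, the dimension can be replaced by the Poincaré constant $\kappa$ of the whitened latent distribution, and we determine the exact order of the dependence on $\kappa$. The latent variables may be dependent, singular and arbitrarily ill-conditioned. The relative squared alignment error is at most a universal constant times *(i)* $\kappa\varepsilon$ for a $1$-Lipschitz map that loses a fraction $\varepsilon$ of the variance; *(ii)* $\varepsilon\log^2(e\kappa)$ for an embedding of a convex set with distortion $1+\varepsilon$; *(iii)* $\varepsilon^2\log^2(e\kappa)$ for such an embedding of the whole space into itself. All three bounds are optimal. The main tool is a dimension-free bound on the Fisher information of exponentially weighted averages of independent samples.

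## 1 Introduction

Learned representations are routinely compared across training runs, transferred between models and interpreted as latent factors of the data. These uses rely on identifiability, meaning that the data determine the representation up to a simple transformation. Unrestricted nonlinear models are not identifiable (Hyvärinen and Pajunen, 1999). A common remedy is to require that distances be preserved, as in manifold learning (Tenenbaum et al., 2000; Weinberger and Saul, 2006) and unsupervised disentanglement (Horan et al., 2021). Two exactly isometric representations differ only by a rigid motion.

Trained models are at best nearly isometric, so one needs a stable version of this fact. Buchholz and Schölkopf (2024) derive one from the rigidity estimate of Friesecke et al. (2002). They assume an integral bound on the Jacobian, and their constant depends on the latent dimension $d$, on the domain and on two-sided bounds for the latent density. For locally $(1+\varepsilon)$-bi-Lipschitz decoders, Nelson et al. (2026) bound the uniform error by $c_d\sqrt{2\varepsilon+\varepsilon^2}$ times a scale factor, where $c_d$ depends on the dimension.

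The dimension also enters the underlying geometric results. It appears in isometric approximation on general sets (Alestalo et al., 2001) and in perturbation bounds for Procrustes alignment (Arias-Castro et al., 2020; Maystre et al., 2025). Even for maps of the unit ball into $\mathbb R^d$, the optimal uniform error has order $\min\{1,\varepsilon\log d\}$ (Matoušková, 2002; Kalton, 2003). At a fixed distortion, these results give no guarantee as $d$ grows. They leave open which property of a general latent distribution makes identification stable in every dimension, and at what rate.

In this paper, we answer this question for the mean squared error under Lipschitz hypotheses. A Poincaré inequality suffices, with no need for independence, a density or a well-conditioned covariance. A map that nearly preserves distances nearly commutes with averaging. We construct an average of independent latent samples that is so regular that only nearly affine maps can nearly commute with it. Our contributions are the following:

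- We prove that an exponentially weighted average with effective length of order $\kappa$ has Fisher information within a constant factor of the Cramér–Rao bound, even when the samples have no density. This yields a dimension-free test of linearity.
- We derive the three bounds announced in the abstract, and apply them to the identifiability of decoders and to maximum variance unfolding.
- We give matching examples for all three bounds. We also show that, without convexity, polynomial dependence on $\kappa$ is unavoidable even for bi-Lipschitz maps.

Section 2 fixes the notation and the assumption on the latent distribution. Section 3 states the upper bounds, and Section 4 presents the extremal examples. All proofs are in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A matrix is a *contraction* if its operator norm is at most $1$. For a random vector or matrix $U$, we set
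$$\operatorname{Var}U=\mathbb E|U-\mathbb EU|^2,\qquad \|U\|=(\operatorname{Var}U)^{1/2}.$$
The letters $c,C$ denote positive universal constants. The latent variable is $X\sim\mu$ in $\mathbb R^d$, with covariance $\Sigma$ and total variance $\sigma^2=\operatorname{tr}\Sigma$. Thus $\|MX\|=|M\Sigma^{1/2}|$ for every matrix $M$ with $d$ columns.

**Alignment error.** Representations take values in $\mathbb R^m$. Padding with zeros, we always take $m\ge d$. The *nonlinearity* and the *Procrustes error* of $f\in L^2(\mu;\mathbb R^m)$ are
$$\mathcal N(f)=\min_{L\in\mathbb R^{m\times d}}\|f(X)-LX\|^2,\qquad \mathcal P(f)=\min_{R^\top R=I_d}\|f(X)-RX\|^2 .$$
Translations are absorbed by the variance, and $\mathcal N(f)\le\mathcal P(f)$. We call the minimizer $L$ the *regression matrix* of $f$. Note that $\mathcal P(f)$ also bounds the squared $2$-Wasserstein distance between $f_\#\mu$ and the nearest isometric copy of $\mu$.

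**Metric embedding.** We normalize embeddings so that they do not shrink distances.

**Definition 1.** A map $g$ from $\Omega\subset\mathbb R^d$ to a metric space $(\mathcal Y,d_{\mathcal Y})$ is a *$\tau$-embedding* if, for all $x,x'\in\Omega$,
$$|x-x'|\le d_{\mathcal Y}(g(x),g(x'))\le\tau|x-x'|.$$

**Poincaré inequality.** The following assumption is in force throughout Section 3.

**Assumption 1.** The vector $X$ is centered, $\Sigma$ is finite and invertible, and $\Omega$ is a Borel set with $\mu(\Omega)=1$. For every $C^1$ function $\varphi:\mathbb R^d\to\mathbb R$ with bounded gradient,
$$\operatorname{Var}\varphi(X)\le\kappa\,\mathbb E|\Sigma^{1/2}\nabla\varphi(X)|^2. \tag{1}$$

**Remark 1.** Linear functions show that $\kappa\ge1$. Inequality (1) is invariant under invertible linear maps, so it places no restriction on the condition number of $\Sigma$. It passes to products with the same constant. Gaussians have $\kappa=1$, and uniform distributions on boxes, balls and spheres (with $d\ge2$) have $\kappa\le C$. A density $e^{-V}$ with $aI\preceq\nabla^2V\preceq bI$, $a>0$, has $\kappa\le b/a$. Every log-concave distribution has $\kappa\le C\log(ed)$ (Klartag, 2023).

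## 3 Averaging and rigidity of low-distortion representations

The argument has three parts. We first show that a map which nearly commutes with one particular random average is nearly affine. We then bound the failure to commute under each geometric hypothesis. Finally, we show that the linear part is nearly an isometry.

### 3.1 Regularity of exponential averages

Let $X_0,X_1,\dots$ be independent copies of $X$.

**Definition 2.** For $p\in(0,1)$ and $f\in L^2(\mu;\mathbb R^m)$, let
$$\xi_p=(1-p)\sum_{i\ge0}p^iX_i,\qquad F_p=(1-p)\sum_{i\ge0}p^if(X_i),\qquad s_p^2=\frac{1-p}{1+p}.$$

The series converge almost surely and in $L^2$. The weights sum to $1$ and their squares sum to $s_p^2$. Separating even and odd indices gives
$$\xi_p=\alpha\,\xi^{\rm e}+\beta\,\xi^{\rm o},\qquad \alpha=\frac1{1+p},\quad\beta=\frac p{1+p},\qquad s_p^2=(\alpha^2+\beta^2)\,s_{p^2}^2, \tag{2}$$
where $\xi^{\rm e},\xi^{\rm o}$ are independent copies of $\xi_{p^2}$. The same splitting applies to $F_p$.

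**Lemma 1.** *Suppose that $\Sigma=I$ and $1-p\le1/(4\kappa)$. There is a centered random vector $\rho$, a function of $(X_i)_{i\ge0}$, such that*
$$\mathbb E\rho\rho^\top\preceq\frac8{1-p}\,I\qquad\text{and}\qquad\mathbb E\nabla\varphi(\xi_p)=\mathbb E[\varphi(\xi_p)\rho]$$
*for every $C^1$ function $\varphi$ for which $\varphi$ and $\nabla\varphi$ grow at most linearly.*

In other words, the Fisher information matrix of $\xi_p$ is at most $8(1-p)^{-1}I$. An infinite series is needed here, because Assumption 1 allows atoms, and these survive in every finite average. The proof uses the Stein kernel of Courtade et al. (2019). Each sample integrates by parts a fraction of the derivative, and the remainder contracts as in a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009).

From now on we fix
$$h=\frac1{144\kappa},\qquad q=1-h,\qquad w_i=hq^i,\qquad(\xi,F,s)=(\xi_q,F_q,s_q),$$
so that $h^{-1}\le s^{-2}\le288\kappa$. Lemma 1 lets us control averaged derivatives by function values.

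**Lemma 2.** *(a) For every vector-valued $C^1$ map $\Psi$ with bounded Jacobian $\nabla\Psi$,*
$$\big\|\mathbb E[\nabla\Psi(\xi)]\,X\big\|\le\frac3s\,\|\Psi(\xi)\|.$$
*(b) Let $\xi'$ be an independent copy of $\xi$, let $t\in[0,1]$ and put $\zeta_t=t\xi+(1-t)\xi'$. For every bounded $C^1$ matrix field $H$ with bounded derivative,*
$$\big\|\mathbb E[H(\zeta_t)]\,X\big\|\le\frac3s\,\big(\mathbb E|H(\zeta_t)(\xi-\xi')|^2\big)^{1/2}.$$

The next statement is our test of linearity. If the average of the values of $f$ can be predicted from the average of its arguments, then $f$ is nearly affine.

**Proposition 1.** *Let $f\in L^2(\mu;\mathbb R^m)$ have regression matrix $L$. For every Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^m$,*
$$\max\big\{s\,\mathcal N(f)^{1/2},\ \|\Phi(\xi)-L\xi\|\big\}\le2\,\|\Phi(\xi)-F\|.$$

Related inequalities occur in the entropic central limit theorem (Ball et al., 2003; Johnson and Barron, 2004). The projection inequality of Johnson and Barron requires summands with finite Fisher information, in addition to a Poincaré inequality. In our setting, Lemma 1 supplies that regularity.

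### 3.2 Lipschitz maps on arbitrary supports

To pass from linear maps to isometries, we use the following fact.

**Lemma 3.** *Let $L\in\mathbb R^{m\times d}$, and let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{d\times m}$ be contractions. There is a matrix $R$ with $R^\top R=I$ and*
$$\|(L-R)X\|\le3\|(L-A)X\|+2\|(I-BL)X\|.$$

A $1$-Lipschitz map cannot increase the variance, since for an independent copy $X'$,
$$\operatorname{Var}X-\operatorname{Var}f(X)=\tfrac12\,\mathbb E\big[|X-X'|^2-|f(X)-f(X')|^2\big].$$
Our first theorem shows that this average loss of distance controls the alignment error.

**Theorem 1.** *Every $1$-Lipschitz map $f:\Omega\to\mathbb R^m$ satisfies*
$$\mathcal P(f)\le C\kappa\,\big(\operatorname{Var}X-\operatorname{Var}f(X)\big).$$

The map need not be injective, and the bound involves neither $d$ nor $m$.

### 3.3 Embeddings of convex sets

When $\Omega$ is convex and the distortion bound is two-sided, we can apply it at every level of the recursion (2). The dependence on $\kappa$ then becomes logarithmic. Such doubling arguments are classical for quasi-linear maps (Enflo et al., 1975; Kalton, 2003). Proposition 1 allows us to use only about $\log\kappa$ levels, whatever the dimension.

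**Theorem 2.** *Let $f:\Omega\to\mathbb R^m$ be a $\tau$-embedding.*

*(a) If $\Omega$ is convex, then $\mathcal P(f)\le C(\tau^2-1)\log^2(e\kappa)\,\sigma^2$.*

*(b) If $\Omega=\mathbb R^d$ and $m=d$, then $\mathcal P(f)\le C(\tau^2-1)^2\log^2(e\kappa)\,\sigma^2$.*

Part (a) has the same dependence on the distortion as the bound of Nelson et al. (2026). For the root mean squared error, it replaces their $c_d$ by $C\log(e\kappa)$ and allows unbounded supports. Part (b) is a mean square counterpart of Kalton's theorem, with $\kappa$ in place of $d$.

### 3.4 Near-identifiability of representations

We now consider data $Y=g(X)$ in an arbitrary metric space $\mathcal Y$.

**Corollary 1.** *Let $0<\varepsilon\le1$ and let $g:\Omega\to\mathcal Y$ be a $(1+\varepsilon)$-embedding.*

*(a) Let $\tilde g$ be a $(1+\varepsilon)$-embedding of a subset of $\mathbb R^m$ into $\mathcal Y$ whose image contains $g(\Omega)$. Then*
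$$\frac{\mathcal P(\tilde g^{-1}\circ g)}{\sigma^2}\le C\cdot\begin{cases}\kappa\varepsilon&\text{in general},\\ \varepsilon\log^2(e\kappa)&\text{if }\Omega\text{ is convex},\\ \varepsilon^2\log^2(e\kappa)&\text{if }\Omega=\mathbb R^d\text{ and }m=d.\end{cases}$$

*(b) Let $\psi:g(\Omega)\to\mathbb R^m$ be a $1$-Lipschitz encoder such that $\operatorname{Var}\psi(Y)$ is at least $1-\varepsilon$ times its supremum over all such encoders. Then $\mathcal P(\psi\circ g)\le C\kappa\varepsilon\sigma^2$.*

Part (a) covers local hypotheses on the decoders. Suppose that $g$ and $\tilde g$ are diffeomorphisms from open convex sets onto the same submanifold, with Jacobian singular values in $[1,1+\varepsilon]$. Comparing lengths of curves shows that both are $(1+\varepsilon)$-embeddings for the geodesic distance.

Part (b) concerns the population form of maximum variance unfolding, whose consistency was studied by Arias-Castro and Pelletier (2013). It shows that every near-optimal solution recovers the latent variables up to a rigid motion, even when the data manifold is only approximately flat.

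## 4 Extremal examples

The worst distributions in our examples carry a constant fraction of their variance on a rare event. A map can fold or rotate that part of the space at little cost. The rotating examples use the logarithmic spiral of John (1961).

### 4.1 Matching lower bounds

**Proposition 2.** *Let $\kappa\ge16$, $0<\varepsilon\le1$ and $d\ge2$. For each statement below, there are a distribution satisfying Assumption 1 with this $\kappa$ and a map $f$ for which it holds.*

1. *$f:\mathbb R^d\to\mathbb R^{2d}$ is $1$-Lipschitz, $\operatorname{Var}f(X)\ge(1-\varepsilon)\sigma^2$, and $\mathcal N(f)\ge c\min\{1,\kappa\varepsilon\}\,\sigma^2$.*
2. *$f:\mathbb R^d\to\mathbb R^{2d}$ is a $(1+\varepsilon)$-embedding and $\mathcal N(f)\ge c\min\{1,\varepsilon\log^2(e\kappa)\}\,\sigma^2$.*
3. *$f:\mathbb R^d\to\mathbb R^d$ is a $(1+\varepsilon)$-embedding and $\mathcal N(f)\ge c\min\{1,\varepsilon^2\log^2(e\kappa)\}\,\sigma^2$.*

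Every $2$-Lipschitz map has $\mathcal P(f)\le9\sigma^2$. Hence Theorems 1, 2(a) and 2(b) give the worst-case error in their respective classes up to universal constants, jointly in $\kappa$ and $\varepsilon$. Allowing arbitrary affine alignments would not improve these rates.

### 4.2 Non-convex supports

**Proposition 3.** *For every $0<\varepsilon\le1$ there are a distribution satisfying Assumption 1 with $\kappa\le C\varepsilon^{-2}$, and a $(1+\varepsilon)$-embedding $f$ of its support into a Euclidean space, such that $\mathcal N(f)\ge\sigma^2/2$.*

Convexity therefore cannot be dropped from Theorem 2(a). In particular, small distortion alone gives no dimension-free guarantee.

## 5 Conclusion

We showed that the Poincaré constant of the whitened latent distribution replaces the dimension in the mean square identifiability of low-distortion representations, and we found the optimal rate for three classes of maps. We did not optimize the universal constants.

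Two questions remain. For bi-Lipschitz maps on non-convex supports, Theorem 1 and Proposition 3 place the critical distortion $\varepsilon$ between the orders $\kappa^{-1}$ and $\kappa^{-1/2}$, and we do not know its exact order. Also, our hypotheses include a uniform Lipschitz bound, so they do not cover the purely integral condition of Buchholz and Schölkopf (2024).

## Appendix A. Proofs

We use three standard facts.

**Extension and smoothing.** By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Mollifying the extension approximates it uniformly by smooth maps that satisfy the same Lipschitz bound and have bounded second derivatives.

**A Bessel inequality.** If $\rho$ is centered and $\mathbb E\rho\rho^\top\preceq JI$, then every square integrable random vector $U$ satisfies
$$|\mathbb EU\rho^\top|^2\le J\operatorname{Var}U. \tag{3}$$
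Indeed, $\mathbb E[U_j\langle\rho,a\rangle]\le(J\operatorname{Var}U_j)^{1/2}$ for every unit vector $a$. Maximize over $a$, square and sum over $j$.

**Matrix square roots.** The square root is operator monotone on positive semidefinite matrices. Moreover, square matrices $M,N$ satisfy (Araki and Yamagami, 1981)
$$\big|(M^\top M)^{1/2}-(N^\top N)^{1/2}\big|\le\sqrt2\,|M-N|. \tag{4}$$

### A.1 Proof of Lemma 1

**Step 1. A Stein kernel.** We recall the construction of Courtade et al. (2019). For $a\in\mathbb R^d$ and $\varphi\in C^1$ with bounded gradient, (1) gives
$$\big|\mathbb E[\langle a,X\rangle\varphi(X)]\big|\le\sqrt\kappa\,|a|\,\big(\mathbb E|\nabla\varphi(X)|^2\big)^{1/2}.$$
So $\nabla\varphi\mapsto\mathbb E[\langle a,X\rangle\varphi(X)]$ is a well-defined bounded functional on a subspace of $L^2(\mu;\mathbb R^d)$. Its Riesz representative in the closure of that subspace is linear in $a$, and we write it as $T(\cdot)a$. Then
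$$\mathbb E[\langle a,X\rangle\varphi(X)]=\mathbb E\langle T(X)a,\nabla\varphi(X)\rangle,\qquad\mathbb E|T(X)a|^2\le\kappa|a|^2. \tag{5}$$
Taking $\varphi$ linear shows that $\mathbb ET(X)=I$.

**Step 2. A contracting iteration.** Put $\gamma=4(1-p)\le1/\kappa$. For $a\in\mathbb R^d$, define
$$a_0=a,\qquad a_{i+1}=a_i-\gamma T(X_i)a_i.$$
The vector $a_i$ is linear in $a$ and depends only on $X_0,\dots,X_{i-1}$. By Step 1,
$$\mathbb E|a_{i+1}|^2\le(1-2\gamma+\gamma^2\kappa)\,\mathbb E|a_i|^2\le(1-\gamma)\,\mathbb E|a_i|^2.$$
Define $\rho$ by
$$\langle\rho,a\rangle=4\sum_{i\ge0}p^{-i}\langle a_i,X_i\rangle.$$
The summands are martingale differences. Since $p^2\ge1-\gamma/2$, we have $(1-\gamma)/p^2\le1-\gamma/2$. The series therefore converges in $L^2$, is centered, and satisfies
$$\mathbb E\langle\rho,a\rangle^2\le16|a|^2\sum_{i\ge0}(1-\gamma/2)^i=\frac{8|a|^2}{1-p}.$$

**Step 3. Integration by parts.** Suppose first that $\nabla\varphi$ is bounded. Conditioning on $(X_j)_{j\ne i}$ fixes $a_i$. Applying (5) in the variable $X_i$ gives
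$$4p^{-i}\,\mathbb E[\langle a_i,X_i\rangle\varphi(\xi_p)]=\gamma\,\mathbb E\langle T(X_i)a_i,\nabla\varphi(\xi_p)\rangle=\mathbb E\langle a_i-a_{i+1},\nabla\varphi(\xi_p)\rangle.$$
The sum over $i$ telescopes, and $a_i\to0$ in $L^2$. Hence $\mathbb E[\langle\rho,a\rangle\varphi(\xi_p)]=\langle a,\mathbb E\nabla\varphi(\xi_p)\rangle$.

If $\varphi$ and $\nabla\varphi$ grow at most linearly, apply this identity to $\varphi(x)\chi(x/n)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Dominated convergence applies because $\xi_p,\rho\in L^2$. ∎

### A.2 Proof of Lemma 2

Replace $X$ by $\Sigma^{-1/2}X$, the map $\Psi$ by $\Psi(\Sigma^{1/2}\cdot)$, and the field $H$ by $H(\Sigma^{1/2}\cdot)\Sigma^{1/2}$. This reduces both claims to $\Sigma=I$. Lemma 1 provides $\rho$ with covariance at most $8h^{-1}I\preceq9s^{-2}I$. Part (a) follows from $\mathbb E\nabla\Psi(\xi)=\mathbb E\Psi(\xi)\rho^\top$ and (3).

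For (b), let $(\xi',\rho')$ be an independent copy of $(\xi,\rho)$, and put $U=H(\zeta_t)(\xi-\xi')$. The operator $(1-t)\nabla_\xi-t\nabla_{\xi'}$ annihilates functions of $\zeta_t$ and sends $\xi-\xi'$ to $I$. It therefore sends $U$ to $H(\zeta_t)$. Both $U$ and its derivatives grow at most linearly, so Lemma 1, applied in each variable, gives
$$\mathbb EH(\zeta_t)=\mathbb E\big[U\,((1-t)\rho-t\rho')^\top\big].$$
The covariance of $(1-t)\rho-t\rho'$ is at most $9s^{-2}I$, and (3) completes the proof. ∎

### A.3 Proof of Proposition 1

The statement is invariant under linear changes of the latent variable, so we take $\Sigma=I$. By uniform approximation, we take $\Phi$ smooth. Put
$$r(x)=f(x)-\mathbb Ef(X)-Lx,\qquad\bar r=\sum_iw_ir(X_i),\qquad\Psi(z)=\Phi(z)-Lz.$$
Each coordinate of $r$ is orthogonal in $L^2(\mu)$ to all affine functions. Also,
$$\|\bar r\|=s\,\mathcal N(f)^{1/2},\qquad\|\Psi(\xi)-\bar r\|=\|\Phi(\xi)-F\|.$$
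We will show that
$$\mathbb E\langle\Psi(\xi),\bar r\rangle\le\tfrac12\|\Psi(\xi)\|\,\|\bar r\|. \tag{6}$$
This suffices, because it implies
$$\|\Psi(\xi)-\bar r\|^2\ge\|\Psi(\xi)\|^2-\|\Psi(\xi)\|\,\|\bar r\|+\|\bar r\|^2\ge\tfrac34\max\{\|\Psi(\xi)\|^2,\|\bar r\|^2\}.$$

**Step 1. One sample at a time.** Let
$$g_i(x)=\mathbb E\,\Psi\Big(w_ix+\sum_{j\ne i}w_jX_j\Big),\qquad v_i=\big\|\mathbb E[\nabla\Psi(\xi)\mid X_i]\big\|.$$
Then $\nabla g_i(X_i)=w_i\mathbb E[\nabla\Psi(\xi)\mid X_i]$. By (1), applied to each coordinate, the map $x\mapsto g_i(x)-w_i\mathbb E[\nabla\Psi(\xi)]x$ has variance at most $\kappa w_i^2v_i^2$. Since $r$ is orthogonal to affine maps,
$$\mathbb E\langle\Psi(\xi),r(X_i)\rangle=\mathbb E\langle g_i(X),r(X)\rangle\le\sqrt\kappa\,w_iv_i\,\mathcal N(f)^{1/2}.$$
Multiply by $w_i$ and sum. As $\sum_iw_i^4\le h^2s^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\Psi(\xi),\bar r\rangle\le\sqrt\kappa\,h\,\|\bar r\|\Big(\sum_iv_i^2\Big)^{1/2}. \tag{7}$$

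**Step 2. Each half of the samples smooths the other.** Use (2) with $p=q$. Centered functions of distinct $X_i$ are orthogonal, so
$$\sum_{i\text{ even}}v_i^2\le\mathbb E\big|\mathbb E[\nabla\Psi(\xi)\mid X_0,X_2,\dots]\big|^2.$$
Since $1-q^2\le2h\le1/(4\kappa)$, Lemma 1 applies to $\xi^{\rm o}$. Fix the even samples, and apply that lemma and (3) to $z\mapsto\Psi(\alpha\xi^{\rm e}+\beta z)$. The mean conditional variance is at most the total variance, so
$$\sum_{i\text{ even}}v_i^2\le\frac8{\beta^2(1-q^2)}\,\|\Psi(\xi)\|^2.$$
The odd indices satisfy the same bound with $\alpha$ in place of $\beta$. As $q\ge143/144$,
$$\sum_iv_i^2\le\frac{8(1+q)(1+q^{-2})}h\,\|\Psi(\xi)\|^2\le\frac{36}h\,\|\Psi(\xi)\|^2.$$
Substituting in (7) proves (6), because $6\sqrt{\kappa h}=1/2$. ∎

### A.4 Proof of Lemma 3

Put $P=\Sigma^{1/2}$, $Q_1=AP$, $Q_2=BAP$ and $S_j=(Q_j^\top Q_j)^{1/2}$. Since $A$ and $B$ are contractions, $Q_2^\top Q_2\preceq Q_1^\top Q_1\preceq P^2$. Operator monotonicity gives $0\preceq P-S_1\preceq P-S_2$. By (4),
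$$|P-S_1|\le|P-S_2|\le\sqrt2\,|(I-BA)P|\le\sqrt2\,\big(|(I-BL)P|+|(L-A)P|\big).$$
As $m\ge d$, there is a polar decomposition $Q_1=RS_1$ with $R^\top R=I$. Then $|(A-R)P|=|S_1-P|$. Adding $|(L-A)P|$ proves the lemma. ∎

### A.5 Proof of Theorem 1

Both sides of the inequality are continuous under uniform convergence of $f$. We may thus assume that $f$ is smooth and $1$-Lipschitz on $\mathbb R^d$, has bounded second derivatives, and satisfies $\mathbb Ef(X)=0$. Put
$$\delta=\sigma^2-\operatorname{Var}f(X),\qquad\Phi(z)=2f(z/2).$$
The map $\Phi$ is also $1$-Lipschitz.

**Step 1. Transferring the deficit to the average.** We claim that
$$\|\Phi(\xi)-F\|^2\le4\delta,\qquad\operatorname{Var}\xi-\operatorname{Var}\Phi(\xi)\le4\delta. \tag{8}$$
Let $y=f(\xi/2)$. Taking expectations in $|y-f(X)|^2\le|\xi/2-X|^2$, with $X$ independent of $\xi$, gives
$$\mathbb E|y|^2\le s^2\sigma^2/4+\delta. \tag{9}$$
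Next, $\sum_iw_i|y-f(X_i)|^2\le\sum_iw_i|\xi/2-X_i|^2$. Expand the two sides around the barycenters $F$ and $\xi$. Their expectations are $\mathbb E|y-F|^2+(1-s^2)(\sigma^2-\delta)$ and $s^2\sigma^2/4+(1-s^2)\sigma^2$. Hence
$$\mathbb E|y-F|^2\le s^2\sigma^2/4+(1-s^2)\delta. \tag{10}$$
Since $\operatorname{Var}F=s^2(\sigma^2-\delta)$, the parallelogram identity reads
$$s^2(\sigma^2-\delta)+\|2y-F\|^2=2\|y\|^2+2\|y-F\|^2.$$
Using (9) and (10), we get $\|2y-F\|^2\le(4-s^2)\delta$. Using (10) and $\|2y-F\|^2\ge0$, we get $4\|y\|^2\ge s^2\sigma^2-(4-2s^2)\delta$. As $\Phi(\xi)=2y$, this proves (8).

**Step 2. The map is close to a linear contraction.** Let $L$ be the regression matrix of $f$. Proposition 1 and (8) give
$$\mathcal N(f)^{1/2}\le4\sqrt\delta/s,\qquad\|\Phi(\xi)-L\xi\|\le4\sqrt\delta. \tag{11}$$
The matrix $A=\mathbb E\nabla\Phi(\xi)$ is a contraction. Lemma 2(a), applied to $\Phi(z)-Lz$, gives
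$$\|(L-A)X\|\le12\sqrt\delta/s.$$

**Step 3. An approximate left inverse.** In the notation of Lemma 2(b), set
$$D=\xi-\xi',\qquad W=\Phi(\xi)-\Phi(\xi'),\qquad J_t=\nabla\Phi(\zeta_t).$$
Then $W=\int_0^1J_tD\,dt$ and each $J_t$ is a contraction. Therefore
$$\int_0^1|D-J_t^\top W|^2dt=|D|^2-2|W|^2+\int_0^1|J_t^\top W|^2dt\le|D|^2-|W|^2.$$
By (8), the right side has expectation at most $8\delta$. By (11), $\mathbb E|W-LD|^2\le32\delta$. Since
$$(I-J_t^\top L)D=(D-J_t^\top W)+J_t^\top(W-LD),$$
we obtain
$$\int_0^1\mathbb E|(I-J_t^\top L)D|^2dt\le(\sqrt8+\sqrt{32})^2\delta=72\delta.$$
Choose $t$ at which the integrand is at most $72\delta$, and let $B=\mathbb EJ_t^\top$, which is a contraction. Lemma 2(b), with $H=I-(\nabla\Phi)^\top L$, gives
$$\|(I-BL)X\|\le27\sqrt\delta/s.$$

**Step 4. Conclusion.** By Lemma 3 and (11),
$$\mathcal P(f)^{1/2}\le(4+3\cdot12+2\cdot27)\sqrt\delta/s=94\sqrt\delta/s.$$
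The theorem follows from $s^{-2}\le288\kappa$. ∎

### A.6 Proof of Theorem 2

Extending $f$ by continuity, we may assume that $\Omega$ is closed. Then $\xi_p\in\Omega$ almost surely for each $p$. Put $\theta=\sqrt{\tau^2-1}$ in case (a) and $\theta=\tau^2-1$ in case (b). In both cases $\tau-1\le\theta$.

**Step 1. Averages of two points.** Let $a,b\in\Omega$ and $\alpha,\beta>0$ with $\alpha+\beta=1$. Put
$$z=\alpha a+\beta b,\qquad u=f(z)-\alpha f(a)-\beta f(b),\qquad\ell=\sqrt{\alpha\beta}\,|a-b|,$$
and note that $\alpha|a-z|^2+\beta|b-z|^2=\ell^2$. We claim that
$$|u|\le\theta\ell. \tag{12}$$
In case (a), this follows from $|f(a)-f(b)|\ge|a-b|$ and
$$|u|^2+\alpha\beta|f(a)-f(b)|^2=\alpha|f(z)-f(a)|^2+\beta|f(z)-f(b)|^2\le\tau^2\ell^2.$$

In case (b), the image of $f$ is closed, and it is open by invariance of domain. So $f$ is onto. If $u\ne0$, choose $x$ with $f(x)=f(z)+\ell u/|u|$. Then $|x-z|\le\ell$. Expanding squares around $f(z)$ gives
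$$\begin{aligned}2\ell|u|={}&\alpha|f(x)-f(a)|^2+\beta|f(x)-f(b)|^2\\&-|f(x)-f(z)|^2-\alpha|f(a)-f(z)|^2-\beta|f(b)-f(z)|^2.\end{aligned}$$
The first two terms sum to at most $\tau^2(|x-z|^2+\ell^2)$. The three subtracted terms sum to at least $|x-z|^2+\ell^2$. Thus $2\ell|u|\le2(\tau^2-1)\ell^2$, which is (12).

**Step 2. Doubling.** Let $e_p=\|f(\xi_p)-F_p\|/s_p$. By (2),
$$f(\xi_p)-F_p=u+\alpha\big(f(\xi^{\rm e})-F^{\rm e}\big)+\beta\big(f(\xi^{\rm o})-F^{\rm o}\big),$$
where $u$ is the vector of Step 1 for $a=\xi^{\rm e}$ and $b=\xi^{\rm o}$. The last two terms are independent, so their sum has seminorm $s_pe_{p^2}$. By (12),
$$\|u\|\le\theta\sqrt{2\alpha\beta}\,s_{p^2}\,\sigma=\theta\sigma s_p\sqrt{\frac{2p}{1+p^2}}.$$
Hence $e_p\le e_{p^2}+\theta\sigma\sqrt{2p}$.

As $p\to0$, we have $\xi_p\to X_0$ and $F_p\to f(X_0)$ in $L^2$, so $e_p\to0$. Iterating from $p=q$ yields
$$e_q\le\sqrt2\,\theta\sigma\sum_{j\ge0}\exp(-h2^{j-1})\le C\theta\sigma\log(e\kappa). \tag{13}$$

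**Step 3. The linear part.** Let $\Phi$ be a $\tau$-Lipschitz extension of $f$ to $\mathbb R^d$, and let $L$ be the regression matrix of $f$. Proposition 1 gives
$$\mathcal N(f)^{1/2}\le2e_q,\qquad\|f(\xi)-L\xi\|\le2se_q.$$
Let $G:\mathbb R^m\to\mathbb R^d$ be a $1$-Lipschitz extension of $f^{-1}$, and put $y_0=\mathbb Ef(\xi)$. Since $\xi=G(f(\xi))$,
$$\mathbb E|\xi-G(L\xi+y_0)|^2\le\|f(\xi)-L\xi\|^2\le(2se_q)^2.$$
Let $\Phi_n,G_n$ be mollifications converging uniformly to $\Phi,G$. Apply Lemma 2(a) to $\Phi_n(z)-Lz$ and to $z-G_n(Lz+y_0)$. Along a subsequence, $\mathbb E\nabla\Phi_n(\xi)\to\tau A$ and $\mathbb E(\nabla G_n)(L\xi+y_0)\to B$ for some contractions $A,B$. In the limit,
$$\|(L-\tau A)X\|\le6e_q,\qquad\|(I-BL)X\|\le6e_q.$$
In particular, $\|(L-A)X\|\le6e_q+(\tau-1)\sigma$. Lemma 3 now gives
$$\mathcal P(f)^{1/2}\le32e_q+3(\tau-1)\sigma,$$
and (13) completes the proof. ∎

### A.7 Proof of Corollary 1

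Let $\tau=1+\varepsilon$. Put $f=\tilde g^{-1}\circ g$ in (a) and $f=\psi\circ g$ in (b). In both cases $f$ is $\tau$-Lipschitz. Multiplying $f$ by $\tau$ or by $\tau^{-1}$ therefore changes $\mathcal P(f)^{1/2}$ by at most $\varepsilon\|f(X)\|\le2\varepsilon\sigma$, which each claimed bound absorbs.

In (a), $\tau f$ is a $\tau^2$-embedding, so Theorem 2 gives the last two bounds. The map $f/\tau$ is $1$-Lipschitz with variance at least $\tau^{-4}\sigma^2\ge(1-4\varepsilon)\sigma^2$, so Theorem 1 gives the first.

In (b), the encoder $g^{-1}$ is admissible, so the supremum is at least $\sigma^2$. Thus $f/\tau$ is $1$-Lipschitz with variance at least $(1-\varepsilon)\tau^{-2}\sigma^2\ge(1-3\varepsilon)\sigma^2$, and Theorem 1 applies. ∎

### A.8 Proof of Proposition 2

It suffices to treat statements 1 and 2 in dimension one and statement 3 in dimension two. Taking products of the distribution and of the map preserves $\kappa$ and the Lipschitz bounds, while variances and $\mathcal N$ add. For odd $d$ in statement 3, append one standard Gaussian coordinate on which the map is the identity. The planar example below has $\sigma^2\ge2$, so this changes only the constant $c$.

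All examples have the form $X=ZEU$ with independent factors. Here $Z\in[0,\Lambda]$, $E$ is a standard exponential variable, and $U$ is uniform on the unit sphere of $\mathbb R$ or $\mathbb R^2$. If $v(0)=0$ and $v'$ is bounded, then $\int_0^\infty v^2e^{-t}dt=2\int_0^\infty vv'e^{-t}dt$, and hence $\int_0^\infty v^2e^{-t}dt\le4\int_0^\infty v'^2e^{-t}dt$. Applying this conditionally on $(Z,U)$ gives
$$\operatorname{Var}\varphi(X)\le\mathbb E(\varphi(X)-\varphi(0))^2\le4\Lambda^2\,\mathbb E|\nabla\varphi(X)|^2. \tag{14}$$

**Statement 1.** Let $Z$ be Bernoulli with mean $p=2/\kappa$, and let $\Lambda=1$. Then $\sigma^2=2p$, so (14) is exactly (1). With $\lambda=\min\{1,\kappa\varepsilon\}$, the map
$$f(x)=\big(\sqrt{1-\lambda}\,x,\ \sqrt\lambda\,|x|\big)$$
is $1$-Lipschitz. It loses variance $\lambda(\mathbb E|X|)^2=\lambda p^2=\lambda\sigma^2/\kappa\le\varepsilon\sigma^2$. Since $|X|$ and $X$ are uncorrelated, $\mathcal N(f)=\lambda(2p-p^2)\ge\lambda\sigma^2/2$.

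**Statements 2 and 3.** For $0<\eta\le1$, define $\Lambda\ge1$ by
$$\log\Lambda=\min\{1/\eta,\ \tfrac12\log(\kappa/4)\}.$$
Let $Z=\Lambda$ with probability $1/(1+\Lambda^2)$, and $Z=1$ otherwise. Then $\sigma^2=4\Lambda^2/(1+\Lambda^2)\ge2$, so $\Sigma\succeq I$ in both dimensions. As $4\Lambda^2\le\kappa$, (14) implies (1).

Identify $\mathbb R^2$ with $\mathbb C$, and let $S(x)=xe^{\mathrm i\eta\log|x|}$ with $S(0)=0$. The vector $S(X)$ is centered. Its best linear approximation is $c_\ast X$, where
$$c_\ast=\sigma^{-2}\,\mathbb E\big[|X|^2e^{\mathrm i\eta\log|X|}\big].$$
In dimension two, this uses that all complex multiples of $\bar X$ are orthogonal to $X$ and to $S(X)$, by rotation invariance. The two values of $Z$ contribute equally to $\mathbb EZ^2$, so $|c_\ast|\le|1+e^{\mathrm i\eta\log\Lambda}|/2$. Therefore
$$\mathcal N(S)=(1-|c_\ast|^2)\sigma^2\ge\sin^2\Big(\frac{\eta\log\Lambda}2\Big)\sigma^2\ge c\min\{1,\eta^2\log^2(e\kappa)\}\,\sigma^2.$$
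Multiplying $S$ by a number at least $1$ can only increase $\mathcal N$. It remains to choose $\eta$.

On $\mathbb R$, take nonzero $x,y$ and put $t=\log|x/y|$. Using $t^2\le4\sinh^2(t/2)$,
$$\big||S(x)-S(y)|^2-(x-y)^2\big|=2|xy|(1-\cos\eta t)\le\eta^2(|x|-|y|)^2\le\eta^2(x-y)^2.$$
For $\eta^2=\varepsilon/2$, the map $S/\sqrt{1-\eta^2}$ is thus a $(1+\varepsilon)$-embedding. This proves statement 2.

On $\mathbb C\setminus\{0\}$, the differential of $S$ in polar frames is the shear $\left(\begin{smallmatrix}1&0\\\eta&1\end{smallmatrix}\right)$. The inverse of $S$ is the same map with $-\eta$. Both are $(1+\eta)$-Lipschitz, so $(1+\eta)S$ is a $(1+\eta)^2$-embedding. Taking $\eta=\varepsilon/3$ proves statement 3. ∎

### A.9 Proof of Proposition 3

Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $v(u)=uu^\top-I/n$. This is a centered random element of the space $\mathcal H$ of traceless symmetric matrices, which has dimension $N=n(n+1)/2-1$. By orthogonal invariance, its covariance is $(1-1/n)N^{-1}I_{\mathcal H}$. The map $v$ is $2$-Lipschitz, and its increments have rank at most two.

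Let $\Gamma$ be a standard Gaussian $d\times N$ matrix. We use two known bounds (Vershynin, 2018, Chapters 7 and 9). For a set $\mathcal T$ of unit vectors in $\mathcal H$ and a standard Gaussian element $Z$ of $\mathcal H$,
$$\mathbb E\sup_{M\in\mathcal T}\big||\Gamma M|-\sqrt d\big|\le C\,\mathbb E\sup_{M\in\mathcal T}|\langle Z,M\rangle|.$$
Also, for $N\ge d$, the least singular value of $\Gamma$ is at least $\sqrt N-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.

If $\mathcal T$ consists of matrices of rank at most two, then
$$\mathbb E\sup_{M\in\mathcal T}|\langle Z,M\rangle|\le\sqrt2\,\mathbb E\|Z\|_{\rm op}\le C\sqrt n.$$
Take $d=\lceil C'n/\varepsilon^2\rceil$ with $C'$ a large universal constant, and take $n$ so large that $N\ge16d$. Then some realization $G$ of $\Gamma/\sqrt d$ satisfies
$$GG^\top\succeq\frac N{4d}\,I,\qquad\big||GM|-|M|\big|\le\frac\varepsilon3|M|\quad\text{for all }M\in\mathcal H\text{ of rank at most two}.$$

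Set $X=Gv(u)$. Its covariance satisfies $\Sigma\succeq I/(8d)$, and $u\mapsto Gv(u)$ is $3$-Lipschitz. The sphere has Poincaré constant $1/(n-1)$, so (1) holds with
$$\kappa=\frac{72d}{n-1}\le C\varepsilon^{-2}.$$
The map $f(Gv(u))=(1+\varepsilon/3)\,v(u)$ is well defined on the support of $X$, and it is a $(1+\varepsilon)$-embedding. The covariance of $f(X)$ is a multiple of $I_{\mathcal H}$, whereas every linear image of $X$ lies in a subspace of dimension at most $d$. Hence
$$\mathcal N(f)\ge(1-d/N)\operatorname{Var}f(X)\ge\sigma^2/2.\qquad∎$$
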